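# On the number of simple bounds in polynomial reformulations of the extended linear complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani and Martínez reformulated the extended linear complementarity problem (XLCP) as the minimization of a quartic with $2n+p$ simple bounds, where $n$ is the number of complementary pairs and $p$ is the number of inequalities defining the polyhedron. For feasible problems with the extended row-sufficiency property, every stationary point is a solution. We prove that $p$ can be replaced by the dimension $d$ of the polyhedron modulo its lineality space. If, modulo this space, the polyhedron is bounded or is a cone, then a polynomial with only $n+d$ bounds gives the same guarantee. Its level sets are bounded whenever those of the quartic are, and its degree depends on the polyhedron. For all other polyhedra, $n+d+1$ bounds suffice. In the worst case, no exact polynomial reformulation with bounded level sets has fewer than $n+d$ bounds, whatever its degree and its number of free variables.

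*AMS classification:* 90C33; 90C30; 14P10

*Keywords:* Complementarity; Box constrained minimization; Polynomial descriptions of polyhedra

## 1. Introduction

Let $M,N\in\mathbb R^{m\times n}$ and let $\mathcal C\subset\mathbb R^m$ be a nonempty polyhedron. The problem XLCP$(M,N,\mathcal C)$ of Mangasarian and Pang [1] asks for $x,y\in\mathbb R^n$ with

$$Mx-Ny\in\mathcal C,\qquad \langle x,y\rangle=0,\qquad x,y\ge0. \tag{1}$$

It is *feasible* if the conditions other than $\langle x,y\rangle=0$ can be met. When $\mathcal C$ is given by equations and $p$ inequalities, Andreani and Martínez [2] consider

$$\text{minimize }\ \langle x,y\rangle^2+\rho\|AMx-ANy-b-(z_1,0)\|^2\quad\text{subject to }\ x,y,z_1\ge0, \tag{2}$$

where $z_1\in\mathbb R^p$ and $\rho>0$. They prove that all stationary points of Eq. (2) solve a feasible XLCP under Gowda's extended row-sufficiency property [3]. They treat finitely generated cones in the same way, with one bound per generator.

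The objective of Eq. (2) is a polynomial, so all the nonsmoothness of the XLCP is carried by the $2n+p$ bounds. We ask how many of them are needed. The unconstrained reformulations of Ref. [4] are not polynomial. Replacing nonnegative variables by squares preserves polynomiality but creates stationary points that are not solutions [5,6]. Linear extended formulations can lower $p$, but even among polygons with $p$ sides some require $\sqrt{2p}$ inequalities [7].

The closest earlier result is due to Averkov and Bröcker [8]. Improving on Refs. [9,10], they showed that a $d$-dimensional polyhedron in $\mathbb R^d$ can be described by $d$ polynomial inequalities. Such a description gives a penalty with the correct zeros, but it does not control stationary points. For example, $\mathbb R^2_+=\{u\mid u_1+u_2\ge0,\ u_1u_2\ge0\}$. Take $n=1$ and $u=(x-y+1,\,x-y-1)$. The XLCP with constraint $u\in\mathbb R^2_+$ is solvable and row-sufficient. Yet the origin is a stationary point, with value $1$, of

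$$(xy)^2+(u_1+u_2-z_1)^2+(u_1u_2-z_2)^2,\qquad x,y,z_1,z_2\ge0 .$$

In suitable affine coordinates, $\mathcal C=\mathcal P\times\{0\}\times\mathbb R^l$, where $\mathcal P\subset\mathbb R^d$ has dimension $d$ and contains no line. We call $\mathcal P$ the *pointed part* of $\mathcal C$. Our main result, Theorem 2.1, is a polynomial penalty for $\mathcal C$ that does control stationary points. It has $d$ bounds if $\mathcal P$ is a polytope or a translated cone, and $d+1$ otherwise. Thus two bounds suffice for every polygon. Together with a quartic that needs one bound per complementary pair, it gives the reformulation announced in the abstract (Theorem 2.2). Theorem 2.3 is the lower bound.

The construction goes through the faces in order of dimension, as in Refs. [8–10]. It also draws on the Fischer–Burmeister function [11], on the related R-functions of Rvachev [12], and on a potential of Karmarkar's type [13]. The lower bound adapts a known divisibility argument from real algebraic geometry [14,15].

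## 2. Main results

We write $0^+\mathcal C$ for the recession cone of $\mathcal C$, $(0^+\mathcal C)^*$ for its dual, and $\circ$ for the componentwise product. A point $\xi$ of a closed convex set $\Omega$ is *stationary* for $\varphi$ if $\langle\nabla\varphi(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in\Omega$. The set $\mathbb R^\nu_+\times\mathbb R^{\nu'}$ is said to have $\nu$ *bounds*.

**Definition 2.1** (Gowda [3]). The pair $\{M,N\}$ has the *extended row-sufficiency property* with respect to $\mathcal C$ if $\lambda\in(0^+\mathcal C)^*$ and $M^T\lambda\circ N^T\lambda\le0$ imply $M^T\lambda\circ N^T\lambda=0$.

**Definition 2.2.** An *exact polynomial reformulation* of $(M,N,\mathcal C)$ with $\nu$ bounds consists of a polynomial $\mathcal F(\xi,f)$, nonnegative for $\xi\in\Omega=\mathbb R^\nu_+\times\mathbb R^{\nu'}$, and a polynomial map $\xi\mapsto(x,y)$, such that for every $f\in\mathbb R^m$:

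(a) the zeros of $\mathcal F(\cdot,f)$ in $\Omega$ are mapped onto the solution set of XLCP$(M,N,\mathcal C+f)$;

(b) if this problem is feasible, every stationary point of $\mathcal F(\cdot,f)$ on $\Omega$ is a zero.

**Definition 2.3.** A polynomial $\Phi(u,z)$, nonnegative for $u\in\mathbb R^m$ and $z\in\mathbb R^\nu_+\times\mathbb R^{\nu'}$, is a *separating penalty* for $\mathcal C$ with $\nu$ bounds if the following conditions hold on this domain.

(P1) $\Phi(u,\cdot)$ has exactly one zero if $u\in\mathcal C$, and none otherwise.

(P2) If $z$ is stationary for $\Phi(u,\cdot)$ and $\Phi(u,z)>0$, then $\langle\nabla_u\Phi(u,z),u-c\rangle>0$ for all $c\in\mathcal C$.

(P3) Along a sequence on which $\Phi$ is bounded, $z$ is bounded if $u$ is. If instead $\|u\|\to\infty$, all limit points of $u/\|u\|$ lie in $0^+\mathcal C$.

Since $u$ is free, $\nabla_u\Phi=0$ at the zeros of $\Phi$. The penalty $\|Au-b-(z_1,0)\|^2$ of Eq. (2) is separating with $p$ bounds; there (P2) follows from convexity.

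We use two standard facts. The first is Hoffman's bound [16]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. The second is:

(G) If $\beta$ and $\Xi\ge2$ are semialgebraic functions on a semialgebraic set, and $\beta$ is bounded on each set $\{\Xi\le s\}$, then $\beta\le\Xi^a$ for all large integers $a$.

Indeed, $s\mapsto\sup\{\beta\mid\Xi\le s\}$ is nondecreasing and semialgebraic, so it grows at most polynomially [17, Section 2.6].

Until Theorem 2.1, let $d\ge1$ and let

$$\mathcal P=\{u\in\mathbb R^d\mid \ell_i(u)\ge0,\ i=1,\dots,p\}$$

be a $d$-dimensional polytope or a $d$-dimensional pointed cone with apex $0$, with one affine function $\ell_i$ per facet. For a polytope, we add to the list the concave function $\ell_0=c_0-\|u\|^2$, with $c_0$ so large that $\ell_0>0$ on $\mathcal P$. Let $k$ be the length of the list. Unless otherwise stated, $i$ runs over the whole list. Put

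$$X=\mathbb R^d\setminus\mathcal P,\qquad Y=\mathbb R^d\setminus\partial\mathcal P,\qquad \delta=\max\{0,\max_i(-\ell_i)\}.$$

For a nonempty face $F$, let $I(F)$ index the $\ell_i$ that vanish on $F$, and define

$$s_F=\sum_{i\in I(F)}\ell_i,\qquad r_F=\Big(\sum_{i\in I(F)}\ell_i^2\Big)^{1/2},\qquad e_j=\min_{\dim F=j}r_F,\qquad \Delta_j=\delta+e_j .$$

Thus $e_0\ge e_1\ge\dots\ge e_d=0$. For a polytope, also put $\Delta_{-1}=1+\|u\|^2$.

The notation $\varphi\lesssim\varphi'$ means $\varphi\le C\varphi'$ with $C>0$ independent of the point, and $\asymp$ means that this holds in both directions. For a polytope, $\Delta_0\lesssim\Delta_{-1}$ everywhere and $\delta\asymp\Delta_{-1}$ on $\{\ell_0\le0\}$.

**Lemma 2.1.** *Let $0\le j\le d-1$.*

(a) *If $F\ne F'$ are $j$-dimensional faces, then $\delta+r_F+r_{F'}\gtrsim\Delta_{j-1}$.*

(b) *There is $\varepsilon_0>0$ with the following property. If $\delta(u)>0$, $e_{j+1}(u)\le\varepsilon_0\delta(u)$ and, for a polytope, $\ell_0(u)\ge0$, then some $j$-dimensional face $F$ satisfies $r_F(u)\lesssim\delta(u)\lesssim-s_F(u)$.*

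**Proof.** (a) If $F\cap F'\neq\emptyset$, it lies in a face of dimension $j-1$. By Hoffman's bound,
$$e_{j-1}\lesssim\operatorname{dist}(u,F\cap F')\lesssim\delta+r_F+r_{F'}.$$
Otherwise $\mathcal P$ is a polytope, and $\delta+r_F+r_{F'}$ is continuous, positive and of quadratic growth. Hence it is $\gtrsim\Delta_{-1}\gtrsim\Delta_{j-1}$.

(b) Write $\delta=\delta(u)$. Choose a $(j+1)$-dimensional face $G$ with $r_G(u)=e_{j+1}(u)$, and let $u'$ be the projection of $u$ on its affine hull. Then $\|u-u'\|\lesssim\varepsilon_0\delta$. Some affine $\ell_i$ equals $-\delta$ at $u$, so $\operatorname{dist}(u',G)\gtrsim\delta$ when $\varepsilon_0$ is small.

Within its affine hull, $G$ is defined by the inequalities $s_F\ge0$, where $F$ runs over its facets. By Hoffman's bound, one of them has $-s_F(u')\gtrsim\delta$. Also $-s_F(u')\lesssim\delta$, because $s_F(u)\ge-p\delta$. On the affine hull of $G$, each $\ell_i$ with $i\in I(F)$ is a multiple of $s_F$. Hence $r_F(u')\lesssim\delta$. For small $\varepsilon_0$, these estimates pass from $u'$ to $u$. $\square$

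To estimate derivatives, we attach to each $u\in Y$ the norm

$$\|h\|_u=\max_i\frac{|\langle\nabla\ell_i(u),h\rangle|}{|\ell_i(u)|+\delta(u)} .$$

It is a norm because $\mathcal P$ contains no line. A smooth function $\varphi$ *has size* $S$ if $|\varphi|\lesssim S$ and $|\langle\nabla\varphi,h\rangle|\lesssim S\|h\|_u$ for all $h$. It has *exact size* $S$ if, in addition, $\varphi\asymp S$.

Sizes add under sums and multiply under products. If $\varphi$ has exact size $S>0$, then $1/\varphi$ and $\sqrt\varphi$ have exact sizes $1/S$ and $\sqrt S$. These rules are pointwise, so they also apply on subsets of $Y$. The functions $\ell_i$, $s_F$ and $r_F^2$ have sizes $|\ell_i|+\delta$, $r_F+\delta$ and $(r_F+\delta)^2$.

The next lemma uses one square root for all the faces of a given dimension.

**Lemma 2.2.** *There are everywhere nonnegative polynomials $R_j(u,w_0,\dots,w_{j-1})$, $0\le j\le d-1$, and a function $g$ on $Y$ with these properties.*

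(a) *The functions $\omega_j(u)=R_j(u,\omega_0(u),\dots,\omega_{j-1}(u))^{1/2}$ are positive on $Y$.*

(b) *Both $g$ and $|g|$ are quotients of polynomials in $(u,\omega(u))$ whose denominators do not vanish on $Y$.*

(c) *$g>0$ in the interior of $\mathcal P$, and $-g$ has exact size $\delta$ on $X$.*

**Proof.** For $j=0,\dots,d-1$ we construct three functions on $Y$: $Q_j$ of exact size $\Delta_j^2$, $\tau_j$ of exact size $\Delta_j$, and $g_j$ of size $\Delta_j$. For some $\varepsilon>0$, the last one will satisfy

$$g_j\ge\varepsilon\Delta_j\quad\text{if }\delta\le\varepsilon\Delta_j, \tag{3}$$

$$g_j\le-\varepsilon\Delta_j\quad\text{if }\delta>0\text{ and }e_{j+1}\le\varepsilon\delta. \tag{4}$$

Since $s_F\ge r_F-2p\delta$, for small $\varepsilon$ we have

$$s_F\ge r_F/2\ge\Delta_j/4\quad\text{whenever }\dim F=j\text{ and }\delta\le\varepsilon\Delta_j. \tag{5}$$

*Start.* For a cone, take $Q_0=r_{\{0\}}^2$ and $g_0=s_{\{0\}}$. Eqs. (3) and (4) follow from Eq. (5) and Lemma 2.1(b).

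For a polytope, take

$$\tau_{-1}=1+\|u\|^2,\qquad Q_0=\tau_{-1}^2\prod_{v\text{ vertex}}\frac{\|u-v\|^2}{\tau_{-1}} .$$

The term $i=0$ of the norm gives $|\langle u,h\rangle|\lesssim\tau_{-1}\|h\|_u$. The terms $i\in I(\{v\})$ give $\|h\|\lesssim(r_{\{v\}}+\delta)\|h\|_u$. On bounded sets, $r_{\{v\}}+\delta\asymp\|u-v\|$. It follows that $\tau_{-1}$, each $\|u-v\|^2$, and therefore $Q_0$ have their own values as exact sizes. Finally $Q_0\asymp\Delta_0^2$: both are $\asymp\|u-v\|^2$ near a vertex $v$, and both are $\asymp\tau_{-1}^2$ away from the vertices.

*Construction of $g_j$ from $Q_j$ and $\tau=\tau_{j-1}$.* Choose $K$ with $K\tau\ge2\delta$. For $0<\eta<K$ and a positive integer $L$, put

$$\sigma=\sum_{\dim F=j}\frac{Q_js_F}{Q_j+r_F^2},\qquad
g_j=\sigma-\frac{Q_j}{\tau}\sum_i\left(\frac{(K-\eta/2)\tau}{\ell_i+K\tau}\right)^L. \tag{6}$$

The term of $F$ in $\sigma$ has size $\Delta_j^2/(\Delta_j+r_F)$. The ratios in parentheses are positive and have size $1$. So $\sigma$ and $g_j$ have size $\Delta_j$. We choose first $\eta$ and then $L$, considering three regions.

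Suppose that $0<\delta\le\eta\tau$ and $e_{j+1}\le\varepsilon_0\delta$. For a polytope and small $\eta$, this forces $\ell_0>0$. Take the face $F$ of Lemma 2.1(b). Then $\Delta_j\asymp\delta$, and the term of $F$ is at most $-c\delta$, with $c>0$ independent of $\eta$. For small $\eta$, Lemma 2.1(a) gives $r_{F'}\gtrsim\tau$ for all other $j$-dimensional faces. Their terms are therefore $O(\delta^2/\tau)=O(\eta\delta)$. Fix $\eta$ so small that $-\sigma\gtrsim\Delta_j$ in this region. Then $-g_j\gtrsim\Delta_j$ there for every $L$.

If $\delta>\eta\tau$, one ratio in Eq. (6) exceeds $(K-\eta/2)/(K-\eta)>1$, and $Q_j/\tau\gtrsim\eta\Delta_j$. So $g_j\le-\Delta_j$ for large $L$.

If $\delta\le\varepsilon\Delta_j$ and $\varepsilon$ is small, then $\delta\le\eta\tau/4$. All the ratios are at most $(K-\eta/2)/(K-\eta/4)<1$, and $Q_j/\tau\lesssim\Delta_j$. By Eq. (5), all terms of $\sigma$ are positive, and a term with $r_F=e_j$ is $\gtrsim\Delta_j$. So $g_j\gtrsim\Delta_j$ for large $L$.

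Fixing $L$ and decreasing $\varepsilon$, we obtain Eqs. (3) and (4).

*Construction of $\tau_j$ and $Q_{j+1}$.* Put

$$\Pi_j=Q_j\prod_{\dim G=j+1}\frac{r_G^2}{Q_j+r_G^2},\qquad
\tau_j=\sqrt{g_j^2+\Pi_j},\qquad Q_{j+1}=(\tau_j-g_j)^2+\Pi_j, \tag{7}$$

where $Q_{j+1}$ is needed only for $j\le d-2$. The factor of $G$ has size $(r_G+\delta)^2/(r_G+\Delta_j)^2\le1$. Using this estimate for a face with $r_G=e_{j+1}$, we see that $\Pi_j$ has size $\Delta_{j+1}^2$.

Suppose first that $\delta>\varepsilon\Delta_j$, so that $\Delta_{j+1}\asymp\Delta_j$. Either Eq. (4) applies, or $e_{j+1}>\varepsilon^2\Delta_j$ and hence $\Pi_j\gtrsim\Delta_j^2$. In both cases $\tau_j$ and $Q_{j+1}$ have the required exact sizes.

Suppose now that $\delta\le\varepsilon\Delta_j$. By Eq. (3), $\tau_j$ and $\tau_j+g_j$ have exact size $\Delta_j$. The identity

$$Q_{j+1}=\frac{2\tau_j}{\tau_j+g_j}\,\Pi_j$$

shows that $Q_{j+1}$ has size $\Delta_{j+1}^2$. Since $g_j>0$, Eq. (4) implies $e_{j+1}\ge\varepsilon\delta$. Let $r_G=e_{j+1}$. By Lemma 2.1(a), every other face $G'$ of dimension $j+1$ satisfies
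$$r_{G'}\gtrsim\delta+r_G+r_{G'}\gtrsim\Delta_j.$$
Hence $Q_{j+1}\ge\Pi_j\gtrsim e_{j+1}^2\gtrsim\Delta_{j+1}^2$. This completes the induction.

*Removal of denominators.* Assume that $Q_j$ and $g_j$ are given by rational functions of $(u,w_0,\dots,w_{j-1})$, evaluated at $w=\omega(u)$, with denominators that do not vanish for $u\in Y$. Write $g_j^2+\Pi_j=A_j/B_j$ in this form.

By the formulas for $Q_0$ and Eq. (7), this rational function is obtained from squares by additions, multiplications and divisions. Hence $R_j=A_jB_j^3$ is nonnegative for all values of the independent variables $(u,w)$. On $Y$ we have $\omega_j=B_j^2\tau_j>0$. So $\tau_j$ is represented by $w_j/B_j^2$, and the assumption carries over to $j+1$. This proves (a).

Take $g=g_{d-1}$. Since $r_{\mathcal P}=0$, we have $\tau_{d-1}=|g|$, which gives (b). Since $e_d=0$ and $\delta\le\Delta_{d-1}\le2\delta$ on $X$, Eqs. (3) and (4) give (c). $\square$

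On $X$, the function $-g$ has the right magnitude, but its gradient may point in a wrong direction. We now correct this. For a $C^1$ function $\varphi$ on $X$, define its *margin*

$$\operatorname{mar}\varphi(u)=\inf_{c\in\mathcal P}\frac{\langle\nabla\varphi(u),u-c\rangle}{\|u-c\|}.$$

The margin is continuous on $X$, because the maps $u\mapsto(u-c)/\|u-c\|$ are locally Lipschitz uniformly in $c$.

**Lemma 2.3.** *There are polynomials $P(u,w)$ and $D(u,w)$ such that $P(u,\omega(u))=0$ on $\mathcal P$ and $D(u,\omega(u))\ne0$ on $X$, with the following properties. Let $T=P(u,\omega(u))/D(u,\omega(u))$ on $X$ and $T=0$ on $\mathcal P$. Then $T$ is continuous, and $T>0$ and $\operatorname{mar}T>0$ on $X$. If $\|u\|\to\infty$ with $T(u)$ bounded, all limit points of $u/\|u\|$ lie in $0^+\mathcal P$.*

**Proof.** We work on $X$. Let $t_0$ be a positive multiple of $-g$ with $t_0\ge2\delta$. The functions $a_i=t_0/(\ell_i+t_0)$ have size $1$. For some $c_1>0$, the vector $a$ lies in the compact set

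$$\mathcal A=\{a\in[0,2]^k\mid\max_ia_i\ge1+c_1\}.$$

For $a\in\mathcal A$ and $s>1-1/\max_ia_i$, put

$$b_i=\frac{sa_i}{1-a_i+sa_i},\qquad\kappa(a,s)=\sum_ib_i .$$

The function $\kappa$ tends to $+\infty$ at the left end of this interval, and to a limit at most $k$ as $s\to\infty$. Wherever $\kappa=k+1$,

$$s\,\partial_s\kappa=\sum_ib_i(1-b_i)\le(k+1)-(k+1)^2/k<0 .$$

So the equation $\kappa=k+1$ has a unique root $s^*(a)$. By the implicit function theorem and compactness, $s^*$ is Lipschitz on $\mathcal A$.

Extend $s^*$ to a Lipschitz function, mollify it, and apply Weierstrass' theorem in the $C^1$ norm. This gives polynomials $\tilde s$ that approximate $s^*$ arbitrarily well on $\mathcal A$ and have uniformly bounded gradients there. Put $t=t_0\tilde s(a)$. For $s=\tilde s(a)$ we have $b_i=t/(\ell_i+t)$. Given a small $\eta>0$, we can thus arrange that

$$|k+1-\kappa|\le\eta,\qquad t\asymp\delta,\qquad \ell_i+t\asymp|\ell_i|+\delta,\qquad|\langle\nabla\log t,h\rangle|\le C_1\|h\|_u,$$

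with constants independent of $\eta$. Define

$$T=\frac{t^{k+1}}{\prod_i(\ell_i+t)} .$$

Let $c\in\mathcal P$ and $h=u-c$. By concavity of $\ell_i$,

$$\zeta_i:=\frac{\ell_i(u)-\langle\nabla\ell_i(u),h\rangle}{\ell_i(u)+t}\ge\frac{\ell_i(c)}{\ell_i(u)+t}\ge0 .$$

Since $-\langle\nabla\ell_i,h\rangle/(\ell_i+t)=\zeta_i+b_i-1$, we have $\|h\|_u\le C_2(1+\sum_i\zeta_i)$, with $C_2$ independent of $\eta$ and $c$. Consequently

$$\begin{aligned}
\langle\nabla\log T,h\rangle&=\sum_i\zeta_i+\kappa-k+(k+1-\kappa)\langle\nabla\log t,h\rangle\\
&\ge(1-\eta-\eta C_1C_2)\Big(1+\sum_i\zeta_i\Big)\ \ge\ \frac{\|h\|_u}{2C_2}
\end{aligned}$$

for small $\eta$. As $\|\cdot\|_u$ is a norm, $\operatorname{mar}T(u)>0$.

Moreover, $T\asymp\delta^{k+1}/\prod_i(|\ell_i|+\delta)\le\delta$, so extension by zero is continuous. For a polytope, $T\asymp\|u\|^2$ at infinity. For a cone, $T\gtrsim\delta^{k+1}/\|u\|^k$, so bounded $T$ and $\|u\|\to\infty$ imply $\delta(u/\|u\|)\to0$.

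Finally, on $X$ the function $T$ is a quotient of polynomials in $(u,\omega(u))$ with nonvanishing denominator. Multiply both polynomials by the numerator of $|g|-g$. This factor is nonzero on $X$. It vanishes in the interior of $\mathcal P$ and, by continuity, on all of $\mathcal P$. $\square$

**Theorem 2.1.** *Let the pointed part $\mathcal P$ of $\mathcal C$ have dimension $d$. If $\mathcal P$ is a polytope or a translated cone, then $\mathcal C$ has a separating penalty with $d$ bounds. In every case it has one with at most $d+1$ bounds. At most one component of $z$ is free.*

**Proof.** First let $\mathcal C=\mathcal P$ be as in the preceding lemmas. We replace the division in $T$ by a free variable $v$, and the square roots by variables $w\in\mathbb R^d_+$. Write $\Lambda=2+\|u\|^2$, so that $\|\nabla\log\Lambda\|\le1$.

*The division.* For positive integers $K_1,L_1$, put

$$\Psi(u,w,v)=\Lambda^{K_1}(Dv-P)^2+v^{2L_1},\qquad W(u,w)=\min_v\Psi,\qquad V(u)=W(u,\omega(u)).$$

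The function $\Psi$ is strictly convex in $v$, and its minimizer depends continuously on $(u,w)$. Hence $W$ is semialgebraic and $C^1$, with $\nabla W=\nabla_{u,w}\Psi$ at the minimizer. The function $V$ is continuous and vanishes on $\mathcal P$.

On $X$, write $\bar D=D(u,\omega(u))$ and $\Gamma=\Lambda^{K_1}\bar D^2$. The minimizer satisfies $0<v<T$ and $\Gamma(T-v)=L_1v^{2L_1-1}$, and

$$\nabla V=2\Gamma(T-v)\Big[\nabla T+\tfrac12(T-v)\nabla\log\Gamma\Big]. \tag{8}$$

The function

$$\beta_1=\frac1{\bar D^2}\left(\frac{1+\|\nabla\log\bar D^2\|}{\operatorname{mar}T}+\frac2T\right)$$

is continuous and semialgebraic on $X$, and it does not depend on $K_1,L_1$. The sets $\{\Lambda+1/T\le s\}$ are compact subsets of $X$. By (G), we can choose $L_1$ with $\beta_1\le(\Lambda+1/T)^{2L_1-1}$. By (G) again, $L_1T^{2L_1-1}\beta_1\le\Lambda^a$ for some $a$.

Choose $K_1$ with $K_1\le2^{K_1-a}$. Then $K_1(T-v)\bar D^2\beta_1\le1$. This implies $(T-v)\|\nabla\log\Gamma\|\le\operatorname{mar}T$ and $v\ge T/2$. By Eq. (8),

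$$\operatorname{mar}V>0\quad\text{and}\quad V\ge(T/2)^{2L_1}\quad\text{on }X. \tag{9}$$

*The square roots.* For $w\ge0$, put

$$E_j=(w_j^2-R_j)(w_j^2-w_j+1+R_j),\qquad H=\sum_{j=0}^{d-1}E_j^2 .$$

The second factor of $E_j$ is positive, so $H=0$ exactly when $w=\omega(u)$. Also

$$\partial E_j/\partial w_j=w_j(4w_j^2-3w_j+2)+R_j,$$

which is positive if $w_j>0$. At $w_j=0$ we have $E_j\,\partial E_j/\partial w_j=-R_j^2(1+R_j)$. So $w_j\ge0$ is stationary for $E_j^2$ only if $E_j=0$. Applying this for $j=d-1,\dots,0$ in turn, we find that $\omega(u)$ is the only stationary point of $H(u,\cdot)$.

Let $\gamma(u,w)$ be the distance from $-\nabla_wH$ to the normal cone of $\mathbb R^d_+$ at $w$. It is semialgebraic, lower semicontinuous, and positive where $H>0$. The function $\Theta=\Lambda(1+H)$ has compact level sets, as one sees by bounding $w_0,w_1,\dots$ successively.

For $w>0$, the triangular matrix $J=\partial E/\partial w$ is invertible. Put

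$$\lambda(u,w)=\nabla_uW-(\partial E/\partial u)^TJ^{-T}\nabla_wW .$$

By the chain rule, $\lambda(u,\omega(u))=\nabla V(u)$ on $X$. Let $U=\{(u,w)\mid w\ge0,\ W>0\}$, and let $U_0\subset U$ be the open set defined by

$$u\in X,\qquad w>\omega(u)/2,\qquad 0<W<2V(u),\qquad\|\lambda-\nabla V\|<\tfrac12\operatorname{mar}V .$$

It contains every point of $U$ at which $H=0$. Define

$$\beta_2=\frac{\|J^{-1}\|^2\|\nabla_wW\|^2}{\operatorname{mar}V}\ \text{ on }U_0,\qquad
\beta_2=\frac{\|\nabla_wW\|}{\gamma}\ \text{ on }U\setminus U_0 .$$

This function is bounded on each compact subset of $U$. On the part outside $U_0$, $\gamma$ has a positive minimum. On the part inside $U_0$, the inequality $V>W/2$ confines $u$ to a compact subset of $X$, and then $w>\omega(u)/2$ bounds $J^{-1}$.

By (G), choose $L_2\ge2$ with $\beta_2\le(\Theta+1/W)^{L_2-1}$ on $U$. The closed set $U_1=\{(u,w)\mid w\ge0,\ W+1\le V(u)\}$ contains no zero of $H$. So two more applications of (G) give a positive integer $K_2$ such that

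$$L_2W^{L_2-1}\beta_2\le\Theta^{K_2-1}\ \text{ on }U,\qquad 1/H\le\Theta^{K_2-1}\ \text{ on }U_1. \tag{10}$$

We claim that

$$\Phi(u,w,v)=\Lambda^{K_2}\big((1+H)^{K_2}-1\big)+\Psi^{L_2} \tag{11}$$

is a separating penalty. Its zeros are the points with $u\in\mathcal P$, $w=\omega(u)$ and $v=0$, so (P1) holds.

To prove (P2), let $(w,v)$ be stationary with $\Phi>0$. Then $\Psi=0$ or $\partial_v\Psi=0$, and in either case $v$ minimizes $\Psi$. If $W=0$, then $w$ is stationary for $H$ and $\Phi=0$. Hence $(u,w)\in U$. Put

$$\mu_1=K_2\Lambda\Theta^{K_2-1},\qquad\mu_2=L_2W^{L_2-1}>0 .$$

By Eq. (10), $K_2\mu_2\beta_2<\mu_1$. Stationarity in $w$ gives $\mu_1\gamma\le\mu_2\|\nabla_wW\|$, which is therefore impossible outside $U_0$. So $(u,w)\in U_0$, $w>0$, and $2\mu_1J^TE=-\mu_2\nabla_wW$. It follows that

$$\nabla_u\Phi=\mu_2\lambda+\big((1+H)^{K_2}-1\big)\nabla\Lambda^{K_2}.$$

The norm of the last term is at most

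$$K_2\mu_1H\le\frac{K_2\mu_2^2\|J^{-1}\|^2\|\nabla_wW\|^2}{4\mu_1}<\tfrac14\mu_2\operatorname{mar}V .$$

Thus $\|\nabla_u\Phi/\mu_2-\nabla V\|<\frac34\operatorname{mar}V$, which proves (P2).

If $\Phi$ and $u$ are bounded, so are $\Theta$, $w$ and $v$. On $U_1$, Eq. (10) gives $\Phi\ge\Lambda H\Theta^{K_2-1}\ge\Lambda$. So, if $\Phi$ is bounded and $\|u\|\to\infty$, then eventually $V<W+1\le\Psi+1$. By Eq. (9), $T$ is bounded, and Lemma 2.3 gives (P3).

*Other polyhedra.* Let $\mathcal P\subset\mathbb R^d$ be any $d$-dimensional polyhedron without lines. The closed cone generated by $\mathcal P\times\{1\}$ is polyhedral, pointed and of dimension $d+1$. Its sections at heights $1$ and $0$ are $\mathcal P$ and $0^+\mathcal P$. If $\hat\Phi$ is its separating penalty, then $\hat\Phi((u,1),z)$ is one for $\mathcal P$, with $d+1$ bounds.

Finally, Definition 2.3 is invariant under invertible affine changes of $u$. If $\Phi$ is separating for $\mathcal P$, then $\Phi(u,z)+\|u'\|^2$ is separating for $\mathcal P\times\{0\}\times\mathbb R^l$, in coordinates $(u,u',u'')$. For $d=0$, the term $\|u'\|^2$ suffices. $\square$

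We turn to the complementary pairs. For real $x,y,a,b$ and $t\ge0$, put $h=t^2-x^2-y^2$, $\phi=x+y-t$, and

$$\psi(x,y,t,a,b)=\big(h-(1+t)a\big)^2+a^2+\tfrac16\big[(b-\phi^2)^2+b^2\phi^2\big]. \tag{12}$$

This quartic vanishes exactly when $x,y\ge0$, $xy=0$, $t=x+y$ and $a=b=0$.

**Lemma 2.4.** *If $(t,a,b)$ is stationary for $\psi(x,y,\cdot)$ on $\mathbb R_+\times\mathbb R^2$ and $\psi>0$, then $\psi_x\psi_y>0$.*

**Proof.** Let $e=h-(1+t)a$. Stationarity in $a$ and $b$ gives

$$a=(1+t)e,\qquad h=a\Big(1+t+\frac1{1+t}\Big),\qquad b=\frac{\phi^2}{1+\phi^2}.$$

The derivative of the last term of Eq. (12) with respect to $\phi$ is then $q=(2b\phi^3+b^2\phi)/3$. It has the sign of $\phi$, and $|q|\le b|\phi|^3\le\phi^4/2$. With $\mu=\psi_t$, we have $\mu\ge0$, $\mu t=0$ and

$$q=2e(2t-a)-\mu,\qquad\psi_x=q-4xe=2e\big(2(t-x)-a\big)-\mu. \tag{13}$$

If $h=0$, then $a=e=0$. Either $t>0$ and $q=0$, or $t=x=y=0$. In both cases $\phi=0$ and $\psi=0$, which is excluded.

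If $h>0$, then $t>|x|$, $\mu=0$, $e>0$ and $a<h/t<2(t-x)$. So $\psi_x>0$, and by symmetry $\psi_y>0$.

If $h<0$, put $\alpha=-a>0$. By Eq. (13),

$$q\le-\frac{2\alpha(2t+\alpha)}{1+t}\le-2\alpha\min\{2,\alpha\},$$

so $\phi<0$. Suppose that $\psi_x\ge0$. Then $s=x-t\ge\alpha/2$, and $y=\phi-s$ gives $y^2>\phi^2$. From $s^2+2ts+y^2=-h\le\alpha(t+2)$ we obtain

$$\phi^2<y^2\le2\alpha-\alpha^2/4\le\min\{2\alpha,4\}.$$

Hence $|q|\le\phi^4/2<2\alpha\min\{2,\alpha\}$, a contradiction. So $\psi_x<0$, and by symmetry $\psi_y<0$. $\square$

**Theorem 2.2.** *Assume that $\{M,N\}$ has the extended row-sufficiency property with respect to $\mathcal C$. Let $\Phi$ be a separating penalty for $\mathcal C$ with $\nu$ bounds, and let $\rho>0$. Then*

$$\mathcal F=\sum_{i=1}^n\psi(x_i,y_i,t_i,a_i,b_i)+\rho\,\Phi(Mx-Ny-f,z), \tag{14}$$

*with $x,y,a,b$ free and $t\ge0$, is an exact polynomial reformulation with $n+\nu$ bounds. Each solution corresponds to exactly one zero. If XLCP$(M,N,0^+\mathcal C)$ has only the zero solution, then $\mathcal F(\cdot,f)$ has bounded level sets for every $f$.*

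**Proof.** The assertions about zeros follow from (P1) and Eq. (12).

At a stationary point, put $u=Mx-Ny-f$ and $\lambda=-\rho\nabla_u\Phi(u,z)$. By (P2), $\langle\lambda,c-u\rangle\ge0$ for all $c\in\mathcal C$, strictly if $\Phi>0$. Hence $\lambda\in(0^+\mathcal C)^*$. Stationarity in $x$ and $y$ says that, for the $i$th pair,

$$\psi_x=[M^T\lambda]_i,\qquad\psi_y=-[N^T\lambda]_i .$$

By Lemma 2.4, $M^T\lambda\circ N^T\lambda\le0$, with strict inequality for every pair at which $\psi>0$. Row sufficiency therefore forces all the terms $\psi$ to vanish. Their gradients vanish too, so $M^T\lambda=N^T\lambda=0$. If $(\bar x,\bar y)$ is feasible, then $c=M\bar x-N\bar y-f$ lies in $\mathcal C$ and $\langle\lambda,c-u\rangle=0$. Thus $\Phi=0$.

On a level set of $\psi$, the quantities $a$, $\phi$, $b$ and $h/(1+t)$ are bounded. Hence so are $t-\sqrt{x^2+y^2}$ and $x+y-\sqrt{x^2+y^2}$. The last function is positively homogeneous and vanishes only at complementary pairs.

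Suppose that $(x,y)$ is unbounded on a level set of $\mathcal F(\cdot,f)$. By these bounds and (P3), some limit point of $(x,y)/\|(x,y)\|$ solves XLCP$(M,N,0^+\mathcal C)$, contrary to the hypothesis. So $(x,y)$ is bounded, and then so are the other variables. $\square$

The last hypothesis is also necessary for all level sets of Eq. (2) to be bounded. A nonzero solution of the homogeneous problem, with its slacks, generates a ray on which that objective is constant.

For the lower bound we use a theorem of Parusiński and Szafraniec [14] (see also Ref. [15, Theorem 3.1]). If $S\subset\mathbb R^r\times\mathbb R^k$ is a real algebraic set, then there are polynomials $q_1,\dots,q_s$ such that the fibre $S_f$ has Euler characteristic $\chi(S_f)=\sum_j\operatorname{sgn}q_j(f)$ for every $f\in\mathbb R^k$.

**Theorem 2.3.** *Let $\mathcal P\subset\mathbb R^d$ be any $d$-dimensional polyhedron without lines, and let*

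$$M=N=\begin{pmatrix}I_n\\0\end{pmatrix},\qquad\mathcal C=\{0\}\times\mathcal P\subset\mathbb R^{n+d}.$$

*These data have the extended row-sufficiency property, and XLCP$(M,N,0^+\mathcal C)$ has only the zero solution. Every exact polynomial reformulation of $(M,N,\mathcal C)$ whose level sets are bounded for each $f$ has at least $n+d$ bounds.*

**Proof.** The first two assertions are immediate. Consider a reformulation with $\nu$ bounds, and let $Z_f\subset\Omega$ be its compact set of zeros.

If the problem is feasible, then $Z_f$ is nonempty and contractible. To see this, take a level set containing the convex hull of $Z_f$. A projected gradient step with a small fixed steplength maps this level set continuously into itself. It fixes $Z_f$ and strictly decreases $\mathcal F$ elsewhere. By compactness, some iterate maps the level set into any prescribed neighbourhood of $Z_f$. A compact semialgebraic set is a retract of one of its neighbourhoods [17, Chapter 9]. So $Z_f$ is a retract of its convex hull, and $\chi(Z_f)=1$.

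Write $f=(f',f'')$. The problem is feasible exactly when $-f''\in\mathcal P$. It then has a unique solution, and $y=0$ there exactly when $f'\ge0$. Thus $Z'_f=Z_f\cap\{y=0\}$ has Euler characteristic $1$ for $f$ in

$$\mathcal K=\mathbb R^n_+\times(-\mathcal P),$$

and is empty otherwise.

For $I\subset\{1,\dots,\nu\}$, introduce variables $s_i$ for $i\in I$. Let $S^I$ be the algebraic set given by

$$\mathcal F=0,\qquad y=0,\qquad\xi_i=s_i^2\ \ (i\in I),\qquad\xi_i=0\ \ (i\le\nu,\ i\notin I).$$

The disjoint union of the compact fibres $S^I_f$ maps onto $Z'_f$, and each point has exactly $2^\nu$ preimages. By semialgebraic triviality [17, Section 9.3], $\sum_I\chi(S^I_f)=2^\nu\chi(Z'_f)$. Hence there are nonzero polynomials $q_j$ with

$$2^\nu\mathbf 1_{\mathcal K}=\sum_j\operatorname{sgn}q_j. \tag{15}$$

Let $k=n+d$, and take a chain of faces $F_0\subset\dots\subset F_k=\mathcal K$ with $\dim F_i=i$. Choose affine coordinates in which $F_0$ is the origin and the $i$th unit vector lies in the relative interior of $F_i$. Let the integer $L\ge2$ exceed the degrees of the $q_j$. For small $\varepsilon>0$, consider the points

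$$f_\sigma=(\sigma_1\varepsilon^{L},\sigma_2\varepsilon^{L^2},\dots,\sigma_k\varepsilon^{L^k}),\qquad\sigma\in\{-1,1\}^k .$$

If all $\sigma_i=1$, then $f_\sigma\in\mathcal K$ by convexity. If some $\sigma_i=-1$, take a linear function that vanishes on $F_{i-1}$ and is positive on the rest of $\mathcal K$. It is negative at $f_\sigma$, so $f_\sigma\notin\mathcal K$.

Distinct monomials of $q_j$ have distinct orders in $\varepsilon$. So one monomial determines the sign of $q_j$ at all the points $f_\sigma$, and $\sum_\sigma\operatorname{sgn}q_j(f_\sigma)\in\{0,\pm2^k\}$. Summing Eq. (15) over these points shows that $2^k$ divides $2^\nu$. $\square$

**Remark.** Without a condition on level sets the question would be trivial, because stationary points can be moved to infinity (compare Ref. [18]). The polynomial $r^2+(r^2s+r-1)^2$ is positive and has no critical point. Replace the variables of Eq. (2) by squares and multiply its objective by this polynomial in two new variables. All critical points of the product are zeros, but every solution now corresponds to an unbounded set of zeros.

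Theorems 2.1–2.3 give the following statement.

**Corollary 2.4.** *Fix $n$ and a polytope or pointed polyhedral cone $\mathcal P$ of dimension $d$. Consider all triples $(M,N,\mathcal C)$ with $n$ pairs and pointed part $\mathcal P$ that have the extended row-sufficiency property and whose homogeneous problem has only the zero solution. Each has an exact polynomial reformulation with bounded level sets and $n+d$ bounds, and for some of them no smaller number is possible. For horizontal problems, where $\mathcal C$ is a point, the number $n$ is attained by a quartic.*

## 3. Conclusions

The number of bounds needed for the stationary point theorem of Ref. [2] depends on the dimension of the polyhedron and not on its number of facets or generators. For polytopes and cones, with bounded level sets, the worst-case number is exactly $n+d$. If degree four is to be kept, Theorem 2.2 with the penalty of Eq. (2) still lowers the count from $2n+p$ to $n+p$.

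These results concern what polynomial reformulations can express, and we make no claim of numerical efficiency. The proof gives no estimate of the degree of Eq. (11), and that penalty can be very flat near $\mathcal C$. We have not determined whether $n+d$ bounds can be reached with degree four by adding free variables. Nor have we determined whether the extra bound is ever necessary when the pointed part is unbounded and is not a cone.

## References

[1] O.L. Mangasarian, J.S. Pang, The extended linear complementarity problem, SIAM J. Matrix Anal. Appl. 16 (1995) 359–368.

[2] R. Andreani, J.M. Martínez, On the solution of the extended linear complementarity problem, Linear Algebra Appl. 281 (1998) 247–257.

[3] M.S. Gowda, On the extended linear complementarity problem, Math. Programming 72 (1996) 33–50.

[4] M.V. Solodov, Some optimization reformulations of the extended linear complementarity problem, Comput. Optim. Appl. 13 (1999) 187–200.

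[5] L. Ding, S.J. Wright, On squared-variable formulations, arXiv:2310.01784.

[6] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.

[7] S. Fiorini, T. Rothvoß, H.R. Tiwary, Extended formulations for polygons, Discrete Comput. Geom. 48 (2012) 658–668.

[8] G. Averkov, L. Bröcker, Minimal polynomial descriptions of polyhedra and special semialgebraic sets, Adv. Geom. 12 (2012) 447–459.

[9] M. Grötschel, M. Henk, The representation of polyhedra by polynomial inequalities, Discrete Comput. Geom. 29 (2003) 485–504.

[10] H. Bosse, M. Grötschel, M. Henk, Polynomial inequalities representing polyhedra, Math. Programming 103 (2005) 35–44.

[11] A. Fischer, A special Newton-type optimization method, Optimization 24 (1992) 269–284.

[12] V. Shapiro, Semi-analytic geometry with R-functions, Acta Numerica 16 (2007) 239–303.

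[13] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373–395.

[14] A. Parusiński, Z. Szafraniec, Algebraically constructible functions and signs of polynomials, Manuscripta Math. 93 (1997) 443–456.

[15] C. McCrory, A. Parusiński, Algebraically constructible functions: real algebra and topology, arXiv:math/0202086.

[16] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[17] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[18] J. Sohl-Dickstein, K. Kawaguchi, Eliminating all bad local minima from loss landscapes without even adding an extra unit, arXiv:1901.03909.
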